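# Algorithm Selection for Filling Every Class: The Label Cost of Not Knowing the Candidates

Claude

*Autonomous unpublished manuscript*

## Abstract

TAILOR (Zhang et al., 2023) chooses among $M$ active learning algorithms to collect class-balanced labels, and its balance is measured by the size of the rarest class. We ask how many labels any meta algorithm needs to obtain $q$ examples of each of $K$ classes, compared with an optimal adaptive policy that knows every candidate's label distribution. We determine the optimal worst-case relative overhead, up to universal constants, for all $M,K,q$. With $\Lambda=\min\{M,(\log K)/q\}$, it is

$$
\sqrt{\tfrac Mq}+\tfrac Mq+\log(1+\sqrt\Lambda)\quad\text{(multi-class)},\qquad
\sqrt{\tfrac Mq}+\tfrac Mq+\sqrt\Lambda+\Lambda\quad\text{(multi-label)}.
$$

The overhead does not depend on how rare the classes are, and it vanishes exactly when $q\gg M+\log K$. The two settings can be exponentially far apart. For $q\ge M$ and sufficiently many classes, ignorance of the candidates costs a factor $\Theta(\log M)$ in the first and $\Theta(M)$ in the second.

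## 1 Introduction

Zhang et al. (2023) model each candidate active learning algorithm as an unknown distribution over labels. Their meta algorithm, TAILOR, rewards a label by the inverse count of its class. Its regret is measured against the candidate with the highest current expected reward. Its class balance, however, is evaluated by the number of collected examples in the rarest class.

We study that quantity directly. Fix a quota $q$ and count the labels spent until every class reaches it. A policy that knows the label distributions can mix candidates and react to chance shortfalls. **How many more labels must one spend when the distributions are unknown?**

Our contributions are the following.

- We answer this question up to universal constants, for all parameters, in both the multi-class and multi-label settings (Theorem 5.5).
- We give a meta algorithm, HEM (**H**it-driven **E**xponential-weight **M**eta-selection). It is within a factor $1+\varepsilon$ of optimal once $q\ge C(M+\log K)/\varepsilon^2$. For small $\varepsilon$, both terms are necessary. TAILOR can lose a factor of order $K$, even with two candidates and $q\to\infty$.
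- We separate the two settings, which share one regret bound in the analysis of TAILOR. The optimal ratio grows like $\log K$ for multi-label data and like $\log\log K$ for multi-class data, until these terms saturate at $M$ and $\log M$ respectively.

## 2 Related Work

**Collecting Data from Several Sources.** Nargesian et al. (2021) pose the problem of meeting group quotas from several sources. They handle unknown distributions by running a bandit algorithm on a surrogate reward. Goemans and Vondrák (2006) study stochastic covering with known distributions. Bubeck et al. (2013) seek many distinct items from unknown sources, with guarantees for disjoint supports. We know of no earlier determination of the optimal ratio between uninformed and informed policies for the quota problem.

**Bandits with Global Objectives.** The rarest-class count is a concave objective. The results of Agrawal and Devanur (2014) therefore give an additive error $\widetilde O(\sqrt{Mt})$ after $t$ labels; see Shang et al. (2020) for a related objective. This does not bound our ratio, because rare classes can make $t$ arbitrarily larger than $q^2$.

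The closest multiplicative guarantee is for bandits with knapsacks. For packing constraints with budget $q$, Badanidiyuru et al. (2018) obtain a relative error term $\sqrt{M/q}$, multiplied by logarithms of the horizon and the number of constraints. Our bounds have no horizon dependence, separate $M$ from $\log K$, and remain tight when $q<M+\log K$.

**Techniques.** Playing exponential weights on constraints against a bandit algorithm follows Immorlica et al. (2019). Our bandit rule adapts the INF algorithm of Audibert and Bubeck (2010). Our warm start uses the logarithmic potential of online covering (Alon et al., 2009; Buchbinder and Naor, 2009; Gupta et al., 2021).

One lower bound uses the nested sets familiar from online covering. There, an adversary withholds future constraints. Here, all classes generate data from the start, so the constraints must be hidden statistically. We do this by the second moment method (Ingster and Suslina, 2003).

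## 3 Problem Statement

### 3.1 Notation

There are $M\ge2$ candidates, $K\ge2$ classes and an integer quota $q\ge1$. A label is a vector $y\in\{0,1\}^K$. It is arbitrary in the multi-label setting and one-hot in the multi-class setting. At any time, $N_k$ is the number of collected labels with $y_k=1$, and $n_i$ is the number of calls to candidate $i$.

For $x\in\mathbb R_+^M$, write $|x|=\sum_i x_i$. Logarithms are natural unless a base is shown, and $c,C$ denote positive universal constants.

### 3.2 Algorithm Selection with a Quota

We use the stationary model in which TAILOR is analyzed, with batch size one.

**Assumption 3.1.** Successive calls to candidate $i$ read an infinite *tape* of iid labels with mean $\theta^i$. Different tapes are independent. Every class has positive probability under some candidate.

Let $T$ be the number of labels collected when $\min_kN_k$ first reaches $q$. Let $\mathrm{OPT}$ be the infimum of $\mathbb ET$ over adaptive policies that know the label distributions. A meta algorithm $\pi$ knows only $M,K,q$ and the setting. Define

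$$
\rho(M,K,q)=\inf_\pi\ \sup_{\text{instances}}\frac{\mathbb E_\pi T}{\mathrm{OPT}} .
$$

We write $\rho_{\rm MC}$ and $\rho_{\rm ML}$ for the two settings. Clearly $\rho_{\rm MC}\le\rho_{\rm ML}$.

Two facts will be useful. First, round robin has ratio at most $M$, since after $MT$ calls it has read everything another policy reads in $T$ calls. Second, put $\lambda_k(x)=\sum_i x_i\theta^i_k$. For any policy with finite expected cost, Wald's identity shows that $\bar x=\mathbb E\,n(T)$ satisfies

$$
|\bar x|=\mathbb ET,\qquad \lambda_k(\bar x)\ge q\quad\text{for all }k. \tag{1}
$$

## 4 Hit-Driven Exponential-Weight Meta-Selection

### 4.1 Reward Function

We keep the linear rewards $\langle v,y\rangle$ of TAILOR and change the weights. For $0<\eta\le1/2$, let

$$
\Psi=\sum_k(1-\eta)^{N_k},\qquad v_k=\frac{(1-\eta)^{N_k}}{\Psi}.
$$

Collecting a label $y$ then has the effect

$$
\Psi\leftarrow\Psi\,(1-\eta\langle v,y\rangle). \tag{2}
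$$

We declare the label a *hit* with probability $\langle v,y\rangle$, using a fresh coin.

### 4.2 HEM

The sampling distribution changes only on hits, so its analysis does not depend on how rare they are.

> **Algorithm 1: HEM**
>
> **Initialize:** $S=0\in\mathbb R^M$.
>
> **For** $j=1,2,\dots$, stopping as soon as the quota is met:
>
> 1. Set $\beta=\sqrt{M+j}$. Find $z>\max_iS_i$ with $\sum_i\beta^2/(z-S_i)^2=1$.
> 2. Set $D_i=z-S_i$, $\;w_i=\beta^2/D_i^2+1/D_i$ and $p_{j,i}=w_i/|w|$.
> 3. Call candidates drawn from $p_j$ until a hit occurs, updating $v$ after every label.
> 4. Let $I_j$ be the candidate that produced the hit. Increase $S_{I_j}$ by $1/w_{I_j}$.

### 4.3 Multi-class Refinements

When $\log K>q$ in the multi-class setting, we take $\eta=1/2$ and add two steps.

**Warm start.** This step is used only if $\log K>\max\{Mq,7M^2\}$. Call every candidate $M$ times. Then repeat the following round while $\log\Psi>7M^2$.

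1. Freeze the current $v$, $n$ and $t=|n|$. Set $W=M\lfloor t/M^2\rfloor$.
2. Call $W$ candidates drawn independently from $n/t$, declaring hits with the frozen $v$.
3. Call the candidate that produced the first hit $W$ more times. If there was no hit, use any candidate.
4. Call every candidate $W/M$ times.

**Restarts.** Next run HEM in stages, resetting $S$ and $j$ at each stage while keeping the class counts. A stage that begins with $\log\Psi=u>q+4M$ ends when $\log\Psi\le u/2$. A stage that begins with $\log\Psi\le q+4M$ runs until the quota is met.

## 5 Analysis

We begin with TAILOR. Inverse-count rewards favor the geometric mean of the counts, which can sacrifice the minimum. This is an instance of the price of proportional fairness (Bertsimas et al., 2011).

**Proposition 5.1** (Proof in Appendix A). *For every $K\ge3$ there is a multi-class instance with $M=2$ on which TAILOR, with its class-diversity reward, batch size one and no discounting, satisfies*

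$$
\liminf_{q\to\infty}\ \mathbb ET/\mathrm{OPT}\ge(K-1)/4 .
$$

**Theorem 5.2** (Proof in Appendix B). *In either setting, HEM with $\eta=\min\{1/2,\sqrt{(\log K)/q}\}$ satisfies*

$$
\frac{\mathbb ET}{\mathrm{OPT}}\le1+C\sqrt{\frac{M+\log K}{q}}+C\,\frac{M+\log K}{q}.
$$

*With $\eta=1/2$, its ratio is at most $C(1+(M+\log K)/q)$ for all $q$ simultaneously.*

**Theorem 5.3** (Proof in Appendix C). *In the multi-class setting with $\log K>q$, the algorithm of Section 4.3 has ratio at most $C(1+M/q+\log\Lambda)$, where $\Lambda=\min\{M,(\log K)/q\}$.*

The improvement comes from a coupon collector effect. With one-hot labels, even an informed policy must oversample most classes in order to miss none. Hence, while many classes carry weight, some candidate reduces $\Psi$ unusually fast.

**Theorem 5.4** (Proof in Appendix D). *There is a universal constant $\Lambda_0$ such that:*

- *(a) $\rho_{\rm MC}-1\ge c(\sqrt{M/q}+M/q)$.*
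- *(b) $\rho_{\rm MC}-1\ge c\min\{1,\sqrt{(\log K)/q}\}$.*
- *(c) $\rho_{\rm MC}-1\ge c\log\Lambda$ if $\Lambda\ge\Lambda_0$.*
- *(d) $\rho_{\rm ML}-1\ge c\Lambda$ if $\Lambda\ge\Lambda_0$.*

Part (a) is the usual search for one good arm. In the other parts, the classes that determine the right candidate are hidden among easier classes that happen to have low counts so far.

**Theorem 5.5.** *For all $M,K\ge2$ and $q\ge1$, with universal constants,*

$$
\rho_{\rm MC}-1=\Theta\Big(\sqrt{\tfrac Mq}+\tfrac Mq+\log(1+\sqrt\Lambda)\Big),\qquad
\rho_{\rm ML}-1=\Theta\Big(\sqrt{\tfrac Mq}+\tfrac Mq+\sqrt\Lambda+\Lambda\Big).
$$

*Proof.* For the multi-label upper bound, use Theorem 5.2 if $\log K\le Mq$ and round robin otherwise. For the multi-class upper bound, use Theorem 5.2 if $\log K\le q$ and Theorem 5.3 otherwise. For the lower bounds, combine Theorem 5.4(a) with (b) when $\Lambda<\Lambda_0$, and with (c) or (d) when $\Lambda\ge\Lambda_0$. ∎

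When $\log K\le M$, as with one candidate per class, both overheads reduce to $\Theta(\sqrt{M/q}+M/q)$. The separation concerns very large label spaces.

### 5.1 Time Complexity

Beyond running the candidates, HEM takes $O(K+M)$ operations per label. Each hit also requires solving one monotone scalar equation with $M$ terms.

## 6 Future Work

Our results are theoretical and concern class counts, not classifier accuracy. The lower bounds apply to batched policies, but the upper bounds adapt after every label. It remains to find how few batches preserve these rates, and to allow label distributions that drift as the network is retrained.

## References

- S. Agrawal and N. Devanur. Bandits with concave rewards and convex knapsacks. *EC*, 2014.
- N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder and J. Naor. The online set cover problem. *SIAM J. Comput.*, 2009.
- J.-Y. Audibert and S. Bubeck. Regret bounds and minimax policies under partial monitoring. *JMLR*, 2010.
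- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- A. Badanidiyuru, R. Kleinberg and A. Slivkins. Bandits with knapsacks. *JACM*, 2018.
- D. Bertsimas, V. Farias and N. Trichakis. The price of fairness. *Operations Research*, 2011.
- S. Bubeck, D. Ernst and A. Garivier. Optimal discovery with probabilistic expert advice: finite time analysis and macroscopic optimality. *JMLR*, 2013.
- N. Buchbinder and J. Naor. Online primal-dual algorithms for covering and packing. *Math. Oper. Res.*, 2009.
- M. Goemans and J. Vondrák. Stochastic covering and adaptivity. *LATIN*, 2006.
- A. Gupta, G. Kehne and R. Levin. Random order online set cover is as easy as offline. *FOCS*, 2021.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- N. Immorlica, K. Sankararaman, R. Schapire and A. Slivkins. Adversarial bandits with knapsacks. *FOCS*, 2019.
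- Y. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.
- F. Nargesian, A. Asudeh and H. V. Jagadish. Tailoring data source distributions for fairness-aware data integration. *PVLDB*, 2021.
- X. Shang, H. Shao and J. Qian. Stochastic bandits with vector losses: minimizing $\ell^\infty$-norm of relative losses. arXiv:2010.08061, 2020.
- J. Zhang, S. Shao, S. Verma and R. Nowak. Algorithm selection for deep active learning with imbalanced datasets. *NeurIPS*, 2023.

## A Proof of Proposition 5.1

Candidate 1 is uniform on classes $1,\dots,K-1$. Candidate 2 returns class $K$ with probability $a=(K-1)^{-2}$ and class 1 otherwise. Filling the classes one at a time gives $\mathrm{OPT}\le q/a+q(K-1)^2=2q/a$.

TAILOR draws $\widehat\theta^i$ from a Dirichlet posterior and maximizes the score $\sum_k\widehat\theta^i_k/\max(1,N_k)$. Let it run forever. If a candidate is called infinitely often, its draws converge to $\theta^i$ in conditional probability, almost surely.

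We first show that $n_1\to\infty$. On the event that $n_1$ stays bounded, the score of candidate 2 tends to zero in conditional probability. The score of candidate 1 is at least $\widehat\theta^1_2/\max(1,N_2)$, a positive variable whose law is eventually fixed. The probability of calling candidate 1 then tends to one, so the event is null by the conditional Borel–Cantelli lemma.

After $t$ labels, the score of candidate 1 is therefore at least $(1-o_P(1))A_t$, where

$$
A_t=\frac1{K-1}\sum_{k<K}\frac1{\max(1,N_k)}\ge\frac{K-1}{t+K}.
$$

Fix $f>2/(K-1)$. At times when $n_2\ge ft$, the strong law bounds the score of candidate 2 by $(2+o_P(1))/n_2+o_P(1)A_t$. Its conditional probability of being called at those times tends to zero. By the martingale strong law, there are only $o(t)$ such calls, so $n_2\le ft+o(t)$.

Filling class $K$ requires $n_2\ge(1-o(1))q/a$. Letting $f$ decrease to $2/(K-1)$ gives $\liminf T/q\ge(K-1)/(2a)$ almost surely. Fatou's lemma completes the proof. ∎

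## B Proof of Theorem 5.2

**Lemma B.1.** *For every sequence of hits, every $h\ge0$ and every $i$,*

$$
\sum_{j\le h}\frac{\mathbf 1\{I_j=i\}}{p_{j,i}}\le h+6\sqrt{M(M+h)} .
$$

*Proof.* Define

$$
\Phi_\beta(S)=\min_{z>\max_iS_i}\Big\{z+\sum_i\frac{\beta^2}{z-S_i}\Big\}.
$$

Its minimizer is the $z$ used by HEM. Since $1/w_i<D_i$, this $z$ remains feasible after an update. A hit by candidate $i$ therefore increases $\Phi_\beta$ by at most

$$
\frac{\beta^2}{D_i-1/w_i}-\frac{\beta^2}{D_i}=\frac{\beta^2}{D_i(D_iw_i-1)}=1 .
$$

Cauchy–Schwarz gives $\sum_i\beta/D_i\le\sqrt M$, so $\partial_\beta\Phi_\beta\le2\sqrt M$. Also $\Phi_\beta(0)=2\beta\sqrt M$. Thus after $j$ hits,

$$
S_{i,j}\le b_j:=j+2\sqrt{M(M+j)} .
$$

In iteration $j$ we have $|w|\le c_j:=1+\sqrt{M/(M+j)}$. The sum in the lemma is therefore at most $\sum_{j\le h}c_j(S_{i,j}-S_{i,j-1})$. The $c_j$ decrease and are at most 2, so summation by parts bounds it by

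$$
c_1b_0+\sum_{j\le h}c_j(b_j-b_{j-1})\le\sum_{j\le h}c_j+4\sqrt{M(M+h)}\le h+6\sqrt{M(M+h)}.\qquad∎
$$

**Lemma B.2.** *Start HEM with any class counts and run it until a stopping time. Suppose its total reward is at most $G$. Suppose also that a fixed $x\in\mathbb R_+^M$ satisfies $\langle v,\lambda(x)\rangle\ge\gamma>0$ before every call. Then the expected number of calls is at most*

$$
\frac{|x|}{\gamma}\Big(G+6\sqrt{M(M+G)}\Big).
$$

*Proof.* Give a call to candidate $i$ in iteration $j$ the value $x_i/p_{j,i}$ if it is a hit, and zero otherwise. Each call has conditional expected value $\sum_ix_i\langle v,\theta^i\rangle\ge\gamma$.

If $H$ hits occur, Lemma B.1 bounds the total value by $|x|(H+6\sqrt{M(M+H)})$. Moreover, $\mathbb EH$ equals the expected total reward, which is at most $G$. Take expectations and apply Jensen's inequality. ∎

At time $T$ some class has count exactly $q$, so $\Psi\ge(1-\eta)^q$. Initially $\Psi=K$. By (2), the total reward is at most

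$$
\frac{\log K-q\log(1-\eta)}{\eta}\le G:=q+\eta q+\frac{\log K}{\eta}.
$$

Apply Lemma B.2 with $x=\bar x$ from (1) and $\gamma=q$. Taking the infimum over informed policies gives

$$
\frac{\mathbb ET}{\mathrm{OPT}}\le\frac{G+6\sqrt{M(M+G)}}{q}.
$$

For the tuned $\eta$, we have $G\le q+2\sqrt{q\log K}+2\log K$. For $\eta=1/2$, we have $G=3q/2+2\log K$. Both claims follow. ∎

## C Proof of Theorem 5.3

### C.1 Structure of Informed Policies

**Lemma C.1.** *For every multi-class instance there is $x^*\in\mathbb R_+^M$ such that, with $X=|x^*|$ and $\lambda^*=\lambda(x^*)$,*

$$
K\le X\le6\,\mathrm{OPT},\qquad\min_k\lambda_k^*\ge q,\qquad\sum_ke^{-\lambda_k^*}\le3M .
$$

*Proof.* Take a policy with expected cost $\mu\le\frac65\mathrm{OPT}$. Place the labels of each tape at the arrival times of an independent rate-one Poisson process. Let $\xi_i$ be the position of the last label read from tape $i$, or zero if none is read. Then $\mathbb E|\xi|=\mu$, so $|\xi|\le2\mu$ with probability at least $1/2$.

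On that event, round each $\xi_i$ up to a multiple of $2\mu/M$. The result has total at most $4\mu$ and takes at most $\binom{3M}{M}\le8^M$ values. Hence some deterministic $x$ with $|x|\le4\mu$ has the following property: the tape segments $[0,x_i]$ together contain every class with probability at least $8^{-M}/2$.

Because labels are one-hot, the class counts in these segments are independent Poisson variables with means $\lambda_k(x)$. Therefore

$$
\tfrac12\,8^{-M}\le\prod_k\big(1-e^{-\lambda_k(x)}\big)\le\exp\Big(-\sum_ke^{-\lambda_k(x)}\Big),
$$

and the last sum is at most $3M$. Set $x^*=x+\bar x$, with $\bar x$ from (1). Then $K\le\mu\le X\le5\mu$. ∎

The entropy of $v$ is at least $\log\Psi$, since $v_k\le1/\Psi$. Gibbs' inequality and Lemma C.1 now give

$$
\langle v,\lambda^*\rangle\ge\max\{q,\ \log\Psi-\log(3M)\}. \tag{3}
$$

### C.2 Cost of the Warm Start

**Lemma C.2.** *The warm start uses $O(X\log M)$ labels in expectation.*

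*Proof.* For the analysis, let its rounds continue forever. They start at deterministic times, the first being $M^2\le K\le X$. A round starting at time $t$ has length $3W$ and satisfies

$$
\frac{t}{2M}\le W\le\frac tM,\qquad n_i\ge\frac t{3M}\quad\text{for all }i. \tag{4}
$$

In particular, consecutive starting times have ratio at most $5/2$.

*A supermartingale.* Let

$$
Z=\sum_k2^{-N_k}\exp\big(\lambda_k(n)/2-\lambda_k^*\big).
$$

A call to candidate $i$ has $\mathbb E\,2^{-y_k}\le e^{-\theta_k^i/2}$. Thus $Z$ is a nonnegative supermartingale with initial value at most $3M$. Jensen's inequality gives $\log(Z/\Psi)\ge\langle v,\lambda(n)/2-\lambda^*\rangle$, so

$$
Z\le\Psi\quad\Longrightarrow\quad\langle v,\lambda(n)\rangle\le2\langle v,\lambda^*\rangle. \tag{5}
$$

By (4), $\lambda_k(n)\ge t\lambda_k^*/(3MX)$ at the start of a round. Since $\lambda^*_k\ge1$, every starting time $t\ge6MX$ has

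$$
Z\ge\Psi\exp\Big(\frac{t}{6MX}-1\Big). \tag{6}
$$

Let $t_1\le5X/2$ be the first starting time that is at least $X$. Let $\tau$ be the first starting time $t\ge t_1$ with $\Psi\le\max\{e^{7M^2},Z\}$. By (6), $\tau$ is bounded.

*Progress in one round.* Consider a round starting at $t\in[t_1,\tau)$, and put $g_i=\langle v,\theta^i\rangle$. By (3), $\langle x^*,g\rangle\ge6M^2$. Hence

$$
\langle n,g\rangle\ge\frac{t}{3MX}\langle x^*,g\rangle\ge2M .
$$

Each of the $W\ge t/(2M)$ random calls is a hit with probability $\langle n,g\rangle/t$. A hit therefore occurs with probability at least $1-e^{-1}>1/2$. Given that one occurs, the first comes from candidate $i$ with probability $n_ig_i/\langle n,g\rangle$.

Let $F=\sum_ix_i^*\log n_i$. Since $W/n_i\le3$, we have $\log(1+W/n_i)\ge W/(3n_i)$. The conditional expected increase of $F$ is thus at least

$$
\frac12\sum_i\frac{n_ig_i}{\langle n,g\rangle}\cdot\frac{x_i^*W}{3n_i}
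=\frac W6\cdot\frac{\langle x^*,g\rangle}{\langle n,g\rangle}\ge\frac W{12},
$$

where the last step uses (5). This is $1/36$ of the length of the round. Summing over rounds and using (4) and Jensen's inequality,

$$
\mathbb E\tau-t_1\le36\,\mathbb E(F_\tau-F_{t_1})\le36X\log\frac{3M\,\mathbb E\tau}{X}.
$$

It follows that $\mathbb E\tau=O(X\log M)$.

*The exceptional event.* Put $Y=(\log\sup_tZ_t-7M^2)_+$. If $Y=0$, the warm start ends by time $\tau$. In any case, (6) shows that it ends by time $15MX(1+Y)$.

The maximal inequality for nonnegative supermartingales gives $\mathbb P(Y>s)\le3Me^{-7M^2-s}$ for $s\ge0$. The event $Y>0$ therefore contributes at most $90M^2e^{-7M^2}X\le X$ to the expected cost. ∎

### C.3 Cost of the Stages

Consider a stage starting at $\log\Psi=u>q+4M$. Throughout it, (3) gives $\langle v,\lambda^*\rangle\ge u/2-\log(3M)\ge u/4$. By (2), one label lowers $\log\Psi$ by at most $\log2$, and the total reward of the stage is at most $2(u/2+\log2)\le2u$. Lemma B.2 bounds its conditional expected length by $O(X)$.

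The final stage has total reward at most $2(2q+4M)$. Lemma B.2 with $\gamma=q$ bounds its expected length by $O(X(1+M/q))$.

If $\log K\le Mq$, there is no warm start and at most $1+\log_2\Lambda$ stages precede the final one. Otherwise $\Lambda=M$ and the stages begin with $\log\Psi\le7M^2$, so there are $O(\log M)$ of them. Adding Lemma C.2 and using $X\le6\,\mathrm{OPT}$ proves the theorem. ∎

## D Proof of Theorem 5.4

We may assume that the policy has finite expected cost on every instance. When an argument needs a fixed horizon, we continue the policy arbitrarily after it stops.

### D.1 Finding One Good Candidate: Part (a)

We adapt the argument of Auer et al. (2002). In instance $P_i$, class 1 has probability $a$ under candidate $i$ and $a(1-\varepsilon)$ under the others. The remaining mass is split equally among the other classes. Then $\mathrm{OPT}\le q/a+O(qK^2)$, and we will let $a\to0$. Under the reference law $P_0$, class 1 has probability $a(1-\varepsilon)$ under every candidate.

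Suppose $M\ge8q$. Take $\varepsilon=1$ and $t_0=\lfloor M/(2a)\rfloor$. Under $P_i$, the probability of seeing class 1 by time $t_0$ is at most $a\,\mathbb E_0n_i(t_0)$. Its average over $i$ is at most $1/2$, so the average cost is at least $t_0/2$. Thus $\rho_{\rm MC}\ge M/(4q)\ge1+M/(8q)$.

Suppose $M<8q$. Take $\varepsilon=\frac18\sqrt{M/q}$ and $t_0=\lfloor q/(8a)\rfloor$. For $a\le1/2$, the first $t_0$ observations satisfy $\mathrm{KL}(P_0\|P_i)\le2a\varepsilon^2\,\mathbb E_0n_i(t_0)$. Pinsker's inequality gives

$$
\frac1M\sum_i\frac{\mathbb E_in_i(t_0)}{t_0}\le\frac1M+\sqrt{\frac{a\varepsilon^2t_0}{M}}\le\frac58 .
$$

Markov's inequality for the count of class 1 gives $P_i(T\le t_0)\le1/8$. So, on average over $i$, the expected number $b$ of calls to other candidates before stopping is at least $t_0/4$. By Wald's identity, the average cost is at least $q/a+\varepsilon b$. Hence $\rho_{\rm MC}\ge1+\varepsilon/32$. ∎

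### D.2 Hiding Classes in a Poisson Model

A *Poisson instance* has fewer than $K$ classes, with class $k$ arriving at rate $r_{ik}$ under candidate $i$. A policy repeatedly runs a candidate for time $a$ and observes the arrivals. Its cost is the total time until the quota is met. We take $1/(64a)$ to be an integer.

**Lemma D.1.** *Consider a distribution on finitely many Poisson instances. Suppose that in each instance some single candidate meets the quota in expected time at most $c_1$. Suppose also that, for every $a$, every policy has average expected cost at least $c_2$. Then $\rho_{\rm MC}\ge c_2/c_1$.*

*Proof.* Add filler classes to reach $K$ classes. Define a label by running a candidate for time $a$ and reporting its first arrival, or a uniform filler class if there is none. This is a multi-class instance. Meeting its quota also meets the Poisson quota, so every meta algorithm needs at least $c_2/a$ labels on average.

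Let $i$ be the good candidate and $R=\sum_kr_{ik}$. Its non-filler labels are iid with probabilities $r_{ik}/R$, just like its Poisson arrivals. Wald's identity gives

$$
\mathrm{OPT}\le\frac{c_1R}{1-e^{-aR}}+O(qK^2)
$$

for small $a$, where the last term pays for the filler classes. Let $a\to0$. ∎

Candidates that a construction does not use are given zero rates and can be ignored.

**Lemma D.2.** *Consider $m$ classes. All but $s$ special classes have rate $r$ under every candidate. The rates of the special classes lie within $\Delta$ of $r$ and depend on the candidate and on a random parameter $\omega$. Class names are permuted uniformly, independently of $\omega$. The parameter also marks some candidates as wrong, each with probability $1/2$.*

*Let $t_0$ be a multiple of $a$. Suppose that*

1. *$s^2\exp(t_0\Delta^2/r)\le m/20$, and*
2. *$m$ independent $\mathrm{Poisson}(rt_0)$ variables all reach $q$ with probability at most $1/8$.*

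*Then every policy spends expected time at least $t_0/4$ on wrong candidates before meeting the quota.*

*Proof.* Run the policy for time $t_0$. Let $P_0$ be the law of its transcript when all rates equal $r$. Fix $\omega$, and let $L_\sigma$ be the likelihood ratio for a placement $\sigma$ of the special classes.

For two placements $\sigma,\sigma'$ and one step on candidate $i$, the product of the one-step likelihood ratios has conditional $P_0$-expectation

$$
\exp\Big(\frac ar\sum_k(r^\sigma_{ik}-r)(r^{\sigma'}_{ik}-r)\Big)\le\exp(aH\Delta^2/r).
$$

Here $H$ is the number of names that are special in both placements. Iterating gives $\mathbb E_0L_\sigma L_{\sigma'}\le\exp(t_0H\Delta^2/r)$ for any adaptive policy.

For independent uniform placements, $H$ is hypergeometric. Its moment generating function is at most that of $\mathrm{Binomial}(s,s/m)$ (Hoeffding, 1963, Theorem 4). The law $P_\omega$, averaged over placements, therefore satisfies

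$$
1+\chi^2(P_\omega\|P_0)\le\exp\Big(\frac{s^2}{m}e^{t_0\Delta^2/r}\Big)\le e^{1/20}.
$$

Its total variation distance from $P_0$ is thus at most $1/8$.

Let $V_\omega\in[0,t_0]$ be the time spent on wrong candidates, set to zero if the quota is met by time $t_0$. Under $P_0$ the transcript does not depend on $\omega$, and the counts at time $t_0$ are independent $\mathrm{Poisson}(rt_0)$ variables. So the average of $\mathbb E_0V_\omega$ over $\omega$ is at least $\frac12\cdot\frac78t_0$. Changing the law to $P_\omega$ loses at most $t_0/8$. ∎

### D.3 One Hidden Class: Part (b)

Put $\ell=\min\{q,\log K\}$ and $\varepsilon=\sqrt{\ell/q}\le1$. We must show that $\rho_{\rm MC}\ge1+c\varepsilon$. For bounded $\ell$ this follows from part (a), so assume that $\ell$ exceeds a large constant.

Use two candidates, one of which is chosen uniformly to be wrong, and $m=\lceil e^{\ell/8}\rceil<K$ classes. Ordinary classes have rate $r=q(1+\varepsilon)$. One special class, named uniformly at random, has rate $q$ under the right candidate and $q(1-\varepsilon)$ under the wrong one.

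Lemma D.2 applies with $s=1$, $\Delta=2\varepsilon q$ and $t_0=1/64$. Indeed, $t_0\Delta^2/r\le\ell/16$ gives its first condition, and $rt_0/q\le1/32$ gives the second by Markov's inequality. Wald's identity for the special class then shows that every policy has average expected cost at least $1+\varepsilon/256$.

Now run only the right candidate. The special class finishes at a time with mean 1 and variance $1/q$. For an ordinary class and $u\ge0$, a Chernoff bound gives

$$
\mathbb P\big(\mathrm{Poisson}(r(1+u))\le q\big)\le(1+\varepsilon)^qe^{-q\varepsilon(1+u)}\le e^{-\ell/4-q\varepsilon u}.
$$

The expected completion time is therefore at most

$$
1+\frac1{\sqrt q}+\frac{me^{-\ell/4}}{q\varepsilon}\le1+\varepsilon\Big(\frac1{\sqrt\ell}+\frac2\ell\Big)\le1+\frac{\varepsilon}{512}.
$$

Lemma D.1 completes the proof. ∎

### D.4 Nested Hidden Classes: Part (c)

Let $J=\lfloor\log_8\Lambda\rfloor-2$. Identify $2^J\le M$ candidates with the leaves of a complete binary tree, and choose a leaf uniformly. For $0\le j\le J$, let $A_j$ be the set of leaves below its ancestor at depth $j$.

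Layer $j$ consists of $K_j$ classes, where

$$
K_J=2^{4q+4},\qquad K_j=K_{j+1}^8 .
$$

These classes have rate $\log K_j$ under candidates in $A_j$ and rate zero elsewhere. All class names are permuted uniformly. There are at most $2K_0<K$ classes, because $\log_2K_0\le8^{J+1}q\le(\log K)/8$.

If only the chosen leaf is run, a Chernoff bound shows that the quota is unmet at time $t$ with probability at most

$$
\sum_jK_j\,2^q\,e^{-t(\log K_j)/2}\le\sum_jK_j^{2-t/2}.
$$

Integrating over $t\ge6$ shows that the expected completion time is at most 7.

Fix $j<J$. Reveal $A_j$ and the names of the classes in each earlier layer. The policy can now simulate every candidate outside $A_j$, and every arrival from an earlier layer, using its own randomness. What remains is a policy on $A_j$ for the layers $j,\dots,J$.

Apply Lemma D.2 to it. The parameter $\omega$ is the chosen leaf, the special classes are those of layers beyond $j$, and the wrong candidates are $A_j\setminus A_{j+1}$. Take $r=\Delta=\log K_j$ and $t_0=1/2$. We have $m\ge K_j\ge2^{64}$ and $s\le2K_j^{1/8}$, so the two conditions hold:

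$$
\frac{s^2e^{r/2}}m\le4K_j^{-1/4}\le\frac1{20},\qquad
(1-e^{-r/2})^m\le e^{-\sqrt{K_j}}\le\frac18 .
$$

Hence the expected time spent on $A_j\setminus A_{j+1}$ is at least $1/8$. These $J$ sets are disjoint, so the expected total cost is at least $J/8$. Lemma D.1 gives $\rho_{\rm MC}\ge J/56$, which proves the claim for large $\Lambda_0$. ∎

### D.5 Correlated Labels: Part (d)

Put $R=2^{q+2}$ and $m=\min\{M,\lfloor\log_RK\rfloor\}$, so that $m\ge c\Lambda$. Index classes by tuples $(c_1,\dots,c_m)\in[R]^m$, duplicating classes to reach $K$. Candidates beyond the first $m$ return the zero label.

Candidate $i\le m$ draws a random set $A\subseteq[R]$ and marks exactly the classes with $c_i\in A$. A *good* candidate includes each element independently with probability $1/2$. A *bad* candidate does the same, except that it always omits one fixed element $b_i$. The $b_i$ are chosen independently and uniformly in advance. Under $P_i$, only candidate $i$ is good. Under the reference law $P_0$, all $m$ are bad.

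After $t$ calls to the good candidate, the quota is unmet with probability at most $R\,2^q(3/4)^t$. Hence $\mathrm{OPT}\le Cq$.

Under $P_i$, a class with $c_j=b_j$ for all $j\ne i$ can be obtained only from candidate $i$. So $T\le mq/4$ implies the event $E_i$ that candidate $i$ is called at least $q$ times among the first $\lfloor mq/4\rfloor$ calls. At most $m/4$ of these events can occur together. Their average probability under $P_0$ is therefore at most $1/4$.

The event $E_i$ depends on tape $i$ only through its first $q$ labels. For those labels, the likelihood ratio of a bad candidate to a good one is

$$
\frac{2^q}{R}\,\#\{\text{elements omitted by all }q\text{ sets}\}.
$$

Under the good law its variance is at most $2^q/R=1/4$, so the two laws have total variation distance at most $1/4$. All other tapes have the same law under $P_i$ and $P_0$. Thus $P_i(E_i)\le P_0(E_i)+1/4$.

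On average over $i$, it follows that $T>mq/4$ with probability at least $1/2$. Hence $\rho_{\rm ML}\ge m/(8C)$, which proves the claim for large $\Lambda_0$. ∎
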